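\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\kl}{kl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Offline Contextual Dueling Bandits over Convex Classes:\\
Learning Is as Cheap as Verifying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human comparisons are expensive, so a learner that can choose its contexts
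should choose them well. The offline contextual dueling bandit asks how many
comparisons such a learner needs to find a policy that is nearly optimal at
every context. We determine this number for every convex class of reward
functions, up to logarithmic factors and a constant factor in the accuracy. It
is the worst-case number of comparisons needed to \emph{verify} a policy when
one is handed a correct guess of the reward. Earlier general bounds multiply an
exploration cost by the entropy of the model class or the policy class. We
replace that entropy by the logarithm of the number of context--action pairs,
using an algorithm that solves polynomially many convex programs. The matching
lower bound holds for each class separately, and so for each kernel. With
boundedly many actions per context, the characterization extends to
intransitive preferences. Without convexity, learning can cost exponentially
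more than verifying.
\end{abstract}

\section{Introduction}

Systems that answer questions, rank documents or recommend treatments are often
trained on comparisons made by people. In reinforcement learning from human
feedback (RLHF), a rater sees a prompt and two responses and reports which
response is better. The designer pays for each report, and is free to choose
both the prompt and the responses.

Mehta et al.~\cite{mehta} formalized this freedom as the \emph{offline
contextual dueling bandit}. The learner selects contexts and pairs of actions,
and its final policy is judged at the worst context. When both the reward and
its Borda function lie in a ball of a reproducing kernel Hilbert space (RKHS),
they obtain suboptimality of order $\Phi_T/\sqrt T$ from $T$ comparisons, where
$\Phi_T$ is the maximum information gain. Behind this result lies a broader
question. \emph{Given what we know about the reward, how many comparisons are
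needed, and which ones should we ask for?}

The existing general answers are products of two terms. One measures the cost
of exploration, through an eluder dimension~\cite{das} or a decision--estimation
coefficient (DEC)~\cite{fkqr,fgh}. The other measures the cost of estimation,
through the entropy of the models or the policies. The known general lower
bounds contain each term alone, and not their product. Chen et al.~\cite{chen}
identify this gap as a main open question of the DEC approach, and they narrow
it to a polynomial one for convex classes. The gap is large in contextual
problems, where the entropy of the policies can be proportional to the number
of contexts.

In this work, we close the gap for offline contextual dueling bandits over any
convex reward class. Such classes include RKHS balls with any center, such as a
pretrained reward model. They also include mixtures of given reward models,
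infinitely wide two-layer networks of bounded variation norm, monotone or
concave rewards, and intersections of these.

Let $V(\epsilon)$ be the worst-case cost of verifying that some policy is
$\epsilon$-optimal, starting from a correct guess of the reward
(Definition~\ref{def:cert}). Let $T^*(\epsilon,\delta)$ be the minimax expected
number of comparisons needed to learn such a policy with probability
$1-\delta$. With $N$ context--action pairs and
$\delta\le\min\{1/100,\epsilon^2,1/N\}$, we prove
\begin{equation}\label{eq:headline}
c\,V(5\epsilon)\log\frac1\delta\;\le\;T^*(\epsilon,\delta)\;\le\;
C\,\bigl(1+V(\epsilon/8)\bigr)\log\frac1\epsilon\,\log\frac1\delta .
\end{equation}
The constants depend only on the link function. The factor $\log(1/\epsilon)$
disappears when $V$ grows like a power of $1/\epsilon$. The main idea is that
the learner need not estimate the reward. Its forecasts only have to predict as
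well as $N$ particular alternatives, one for each way in which a policy can
fail.

\section{Related Work}

\paragraph{Learning from Comparative Feedback}
The cost of labels in RLHF~\cite{christiano,ouyang} has motivated the active
choice of prompts~\cite{mehta,mehta2}. For the worst-context objective, Das et
al.~\cite{das} obtain the rate $d/\sqrt T$ for linear rewards in dimension $d$,
with a lower bound for the hypercube action set. For general classes their
sample complexity is the eluder dimension times a log covering number, divided
by $\epsilon^2$. Verma et al.~\cite{verma} treat wide neural networks through an
effective dimension.

\paragraph{Dueling Bandits}
Dueling bandits were introduced in~\cite{yue}, and contextual versions with
intransitive preferences in~\cite{dudik}. For kernels and a single context,
Kayal et al.~\cite{kayal} reach the rate $\sqrt{\Phi_T/T}$. Recent cumulative
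regret bounds for general classes~\cite{benyahmed,zhang} have a sharper
dependence on the link than we attempt here. They retain the product of an
eluder dimension and a log covering number.

\paragraph{Offline Contextual Bandit Optimization}
Choosing contexts under numerical feedback was studied by Char et
al.~\cite{char} and, for the worst-context objective, by Li et al.~\cite{li}.
The benefit of this choice for average suboptimality has recently been analyzed
in linear~\cite{brunskill} and tabular~\cite{shah} models.

\paragraph{General Complexity Measures}
The quantity $V$ belongs to a familiar family. It is a version of the
characteristic time that governs pure exploration as $\delta\to0$~\cite{dk}, an
inverse of the constrained DEC~\cite{fgh}, and a noisy analogue of the
certificates of exact learning~\cite{hegedus}. What is new is that it suffices
at a polynomially small $\delta$, with no entropy term.

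Convexity is known to help. For a fixed design, two-point bounds are tight for
estimating a linear functional over a convex class~\cite{donoho}. This gives
another route to our result for reward classes that are symmetric about zero.
In interactive problems with convex classes, the estimation term can be reduced
to the log number of decisions~\cite{frss} or to a log fractional covering
number~\cite{chen}. These are the closest earlier results. They lose only a
logarithm with one context. With many contexts a decision is a whole policy,
and they lose a polynomial factor (Section~\ref{sec:examples}). For one context
and a fixed sampling distribution, \cite{dem} characterizes the risk over convex
classes up to a logarithm of the number of actions. The same logarithm appears
in one of our lower bounds.

\section{Problem Setting}\label{sec:setting}

Let $\X$ be a finite set of contexts and $\A$ a set of $K\ge2$ actions, and put
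$N=K|\X|$. A \emph{duel} is a triple $q=(x,a,a')\in\Q=\X\times\A\times\A$. A
\emph{model} is a function $g:\Q\to[-1,1]$ with $g(x,a,a')=-g(x,a',a)$. It is a
\emph{reward model} if
\[
g(x,a,a')=r(x,a)-r(x,a')
\]
for some function $r$. There is an unknown true model $f$. At each step the
learner selects a duel $q$ and observes an independent Bernoulli variable with
mean $\sigma(f(q))$, where $\sigma$ is the \emph{link function}. After a number
$T$ of duels, which may depend on the outcomes, it returns a policy $\hat\pi$.

A policy $\pi$ assigns to each context a distribution $\pi(x)$ over actions, as
a language model does. We extend $g(x,\cdot,\cdot)$ bilinearly to distributions
and define
\[
\SubOpt_g(\pi)=\max_{x\in\X}\,\max_{b\in\A}\;g(x,b,\pi(x))\in[0,1].
\]
For a reward model this is
$\max_x\bigl(\max_b r(x,b)-\E_{a\sim\pi(x)}r(x,a)\bigr)$, the criterion
of~\cite{mehta} extended to stochastic policies. We call $\pi$
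\emph{$\epsilon$-optimal for $g$} if $\SubOpt_g(\pi)\le\epsilon$. We make two
assumptions.

\begin{assumption}\label{ass:convex}
The true model lies in a known compact convex set $\F$ of models.
\end{assumption}

\begin{assumption}\label{ass:link}
The link $\sigma:[-1,1]\to(0,1)$ is known and twice continuously
differentiable, with $\sigma'>0$.
\end{assumption}

The logistic and Gaussian links qualify, and other bounded ranges can be
absorbed into $\sigma$ by rescaling. No assumption is made on the Borda
function. Throughout, $c$ and $C$ are positive constants that depend only on
$\sigma$.

An algorithm is \emph{$(\epsilon,\delta)$-correct} if, for every $f\in\F$, it
stops almost surely and $\Prob_f(\SubOpt_f(\hat\pi)>\epsilon)\le\delta$. The
minimax sample complexity $T^*(\epsilon,\delta)$ is the infimum of
$\sup_{f\in\F}\E_fT$ over all such algorithms.

\section{Method and Analysis}

Our method repeatedly guesses a model and plays the duels that would verify a
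policy if the guess were correct. The guesses need not converge to the truth.
We only arrange that their errors cancel in the directions that matter to the
policy. We first define the cost of verification, then explain how guesses and
duels are chosen.

\subsection{Verifying a Policy}

For $n\in[0,\infty)^\Q$, write $|n|=\sum_qn_q$,
$\langle u,u'\rangle_n=\sum_qn_qu(q)u'(q)$ and
$\|u\|_n^2=\langle u,u\rangle_n$. If each duel $q$ is played $n_q$ times, then
$\|g-h\|_n^2$ is, up to constants, the Kullback--Leibler divergence between the
outcomes under $h$ and under $g$.

\begin{definition}\label{def:cert}
A pair $(\pi,n)$ is an \emph{$\epsilon$-certificate} for $h$ if
\[
g\in\F,\quad\|g-h\|_n\le1\qquad\Longrightarrow\qquad\SubOpt_g(\pi)\le\epsilon .
\]
Let $V(h,\epsilon)$ be the infimum of $|n|$ over such certificates, and let
$V(\epsilon)=\sup_{h\in\F}V(h,\epsilon)$.
\end{definition}

The function $V$ is nonincreasing, and increasing $n$ preserves a certificate.
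Also $V(\epsilon)\le|\Q|/\epsilon^2$: take $n\equiv\epsilon^{-2}$ and a policy
with $\SubOpt_h(\pi)=0$, which exists by the minimax theorem.

\subsection{Forecasting the Preference Function}

Lemma~\ref{lem:probe} gives a procedure, called a \emph{probe} of $q$, that
repeats the duel $q$ four times on average. It returns a number $Y$ with
$\E Y=f(q)$ and $\operatorname{Var}Y\le C_Y$, where $C_Y$ depends only on
$\sigma$.

Let $\G\subseteq\F$ be compact and convex. A \emph{plan} assigns to every
possible forecast $h\in\G$ a distribution $\lambda^h$ on $\Q$ and $M$
\emph{challengers} $g_1^h,\dots,g_M^h\in\G$. Put $d_j^h=g_j^h-h$. The
\emph{gain} of challenger $j$ is the amount by which it predicts better than
the forecast:
\begin{equation}\label{eq:gain}
G_j(h)=\|f-h\|_{\lambda^h}^2-\|f-g_j^h\|_{\lambda^h}^2
=2\langle d_j^h,f-h\rangle_{\lambda^h}-\|d_j^h\|_{\lambda^h}^2 .
\end{equation}
Algorithm~\ref{alg:forecast} keeps the total gain of every challenger at
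$O(\log M)$, however many rounds are played. It applies exponential weights to
the challengers. Since both the challengers and the duels depend on the
forecast, each round calls for a fixed point, and a randomized one can be found
by gradient steps. This way of resolving the circularity comes from defensive
forecasting and calibration~\cite{vovk,fosterhart}; see in particular the
reduction of Farina and Perdomo~\cite{farina}. Below, $\eta=1/(8C_Y+50)$, and
$\psi$ clips its argument to $[-1,1]$, in the spirit of Catoni~\cite{catoni}.

\begin{algorithm}[ht]
\caption{\textsc{Forecast}}\label{alg:forecast}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a set $\G$, a plan with $M$ challengers, a number of
rounds $\tau$.
\STATE Set $W_1=\dots=W_M=1$ and $m=64|\Q|\tau^2$.
\FOR{$t=1,\dots,\tau$}
\STATE Let $w_j=W_j/\sum_{j'}W_{j'}$, and define $S(h)\in\mathbb R^\Q$ by
$S(h)_q=\lambda_q^h\sum_jw_jd_j^h(q)$.
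\STATE From any $h_1\in\G$, let $h_{i+1}$ be the Euclidean projection of
$h_i+S(h_i)/(8\tau)$ onto $\G$.
\STATE Let $\mu_t$ be the empirical distribution of $h_1,\dots,h_m$.
\STATE Draw $h\sim\mu_t$ and $q\sim\lambda^h$. Probe $q$ to obtain $Y$.
\STATE For each $j$, set $Z_j=d_j^h(q)\bigl(2Y-2h(q)-\tfrac12d_j^h(q)\bigr)$ and
$W_j\leftarrow W_je^{\psi(\eta Z_j)}$.
\ENDFOR
\STATE Output the measure $\mu=\mu_1+\dots+\mu_\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Selecting Contexts and Actions}

We work in epochs, each of which halves the suboptimality. Suppose that $\pi_0$
is known to be $\alpha$-optimal. Then $f$ lies in the convex set
$\G=\{g\in\F:\SubOpt_g(\pi_0)\le\alpha\}$. Given a guess $v$ of the verification
cost, we assign to each $h\in\G$ a policy $\pi^h$ and a distribution $\lambda^h$
that attain
\begin{equation}\label{eq:plan}
\min_{\pi,\lambda}\;\max_{(x,b)\in\X\times\A}\;\max_{g\in\G}\;
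\Bigl\{g(x,b,\pi(x))-2\alpha v\,\|g-h\|_\lambda^2\Bigr\}.
\end{equation}
This is an offset DEC in the sense of~\cite{fkqr}. It is convex in
$(\pi,\lambda)$, and each innermost problem maximizes a concave quadratic over
$\G$. For $j=(x,b)$, the challenger $g_j^h$ is a maximizer of that innermost
problem at $(\pi^h,\lambda^h)$. It is the most plausible way for action $b$ to
beat the policy at context $x$. This defines a plan with $M=N$.

The full method, Cert-AE, is Algorithm~\ref{alg:main}. It does not need to know
$V$. Its parameters are
\[
J=\lceil\log_2(1/\epsilon)\rceil,\qquad
\delta'=\frac{\delta}{3J+5+\log_2|\Q|},\qquad
H=\frac2\eta\log\frac{3N}{\delta'} .
\]

\begin{algorithm}[ht]
\caption{Cert-AE}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} class $\F$, accuracy $\epsilon$, confidence $\delta$.
\STATE Set $v=1$ and let $\pi_0$ be any policy.
\FOR{$\alpha=1,\frac12,\dots,2^{-(J-1)}$}
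\STATE Let $\G=\{g\in\F:\SubOpt_g(\pi_0)\le\alpha\}$. If $\G$ is empty, output
$\pi_0$ and stop.
\STATE Run \textsc{Forecast} on $\G$ with the plan \eqref{eq:plan} and
$\tau=\lceil8vH\rceil$. If the value of \eqref{eq:plan} exceeds $\alpha/4$ at
any iterate $h_i$, abandon the run, double $v$, and repeat this line.
\STATE Set $\pi_0\leftarrow\tau^{-1}\int\pi^h\,d\mu(h)$.
\ENDFOR
\STATE Output $\pi_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Sample Complexity}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:link} hold and that $\F$
consists of reward models. Let $0<\epsilon\le1/2$ and $0<\delta\le1/100$.
\begin{enumerate}
\item[(a)] Cert-AE is $(\epsilon,\delta)$-correct, and for every $f\in\F$,
\[
\E_fT\le C\log\Bigl(\frac{NJ}{\delta}\Bigr)
\sum_{i=0}^{J-1}\bigl(1+V(2^i\epsilon/8)\bigr).
\]
The number of programs \eqref{eq:plan} and projections that it solves is
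polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.
\item[(b)] Every $(\epsilon,\delta)$-correct algorithm satisfies, for every
$h\in\F$,
\[
\E_hT\ge c\,V\bigl(h,\epsilon\lceil\log_2K\rceil\bigr)\log\frac1\delta .
\]
If $\delta\le\epsilon^2$, it also satisfies
$\E_hT\ge c\,V(h,5\epsilon)\log(1/\delta)$.
\end{enumerate}
\end{theorem}

This gives \eqref{eq:headline}. In the same range of $\delta$, and for
$\epsilon\le1/80$, it also gives a competitive guarantee. If any algorithm,
however well tailored to $\F$, is $(\epsilon,\delta)$-correct with at most $T$
expected duels, then Cert-AE reaches accuracy $40\epsilon$ with
$O\bigl((T+\log\frac1\delta)\log\frac1\epsilon\bigr)$ expected duels.

\paragraph{Proof Sketch.}
A certificate concerns only the models within distance one of the forecast.
Convexity and the reference policy $\pi_0$ extend it to all of $\G$, so that
\eqref{eq:plan} is at most $\alpha/8$ once $v\ge V(\alpha/8)$. Next, the
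optimality condition for a challenger bounds the true advantage of $b$ over
$\pi^h(x)$ by $\alpha/4+2\alpha v\,G_{(x,b)}(h)$. The total gain is at most $H$,
so averaging $8vH$ rounds gives suboptimality $\alpha/2$. For the lower bound,
we scale the algorithm's expected duel counts under $h$ into a certificate. The
difficulty is that its output is random, while a certificate needs one policy
for all nearby models. Convexity lets us extract that policy. The full proof is
in Appendix~\ref{app:main}.

\paragraph{Concrete Performance Bounds.}
Let $\kappa$ be any kernel on $\X\times\A$, and let $\F$ consist of the reward
models with $\|r\|_\kappa\le B$. For $q=(x,a,a')$ put
$\phi_q=\kappa((x,a),\cdot)-\kappa((x,a'),\cdot)$. Our normalization means that
$B\|\phi_q\|_\kappa\le1$. Define
\[
\Sigma_n=B^{-2}I+\sum_qn_q\,\phi_q\otimes\phi_q,\qquad
s_n(q)^2=\langle\phi_q,\Sigma_n^{-1}\phi_q\rangle_\kappa,\qquad
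D(\epsilon)=\inf\{|n|:\max_qs_n(q)\le\epsilon\}.
\]
Thus $D(\epsilon)$ is the size of the smallest fractional design that reduces
the Gaussian process standard deviation of every reward difference to
$\epsilon$. Let $\Phi_T$ be the information gain for duels, that is, the maximum
of $\frac12\log\det\bigl(I+B^2[\langle\phi_{q_i},\phi_{q_j}\rangle_\kappa]_{i,j\le T}\bigr)$
over $q_1,\dots,q_T$.

\begin{proposition}\label{prop:kernel}
For every kernel, $D(2\epsilon)\le V(\epsilon)\le D(\epsilon/3)$. Moreover,
$D\bigl(2\sqrt{\Phi_T/T}\bigr)\le T$.
\end{proposition}

So $D$ determines the sample complexity of the problem of~\cite{mehta} for each
kernel. Up to logarithms, $T$ duels give suboptimality $\sqrt{\Phi_T/T}$ at every
context, which is the single-context rate of~\cite{kayal}.

\subsection{Preferences without Rewards}

A population of raters need not be described by any reward. Under the affine
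link $\sigma(u)=\frac12+c_0u$ with $0<c_0<\frac12$, a model is an arbitrary
table of preference probabilities bounded away from $0$ and $1$. An optimal
policy then plays a von Neumann winner~\cite{dudik} at each context. The
mixtures of any compact family of raters form a convex class. The same quantity
$V$ governs this problem when each context has boundedly many actions, as when
a few responses are drawn for each prompt.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:convex} and~\ref{ass:link} alone, for
$0<\epsilon\le1/2$ and $0<\delta\le1/(16K^2)$,
\[
\frac cK\,V(\epsilon)\log\frac1\delta\;\le\;T^*(\epsilon,\delta)\;\le\;
CKJ\,\bigl(1+V(\epsilon/2)\bigr)\Bigl(\log\frac N\delta+K\log(J+3)\Bigr).
\]
\end{theorem}

Without transitivity, a reference policy no longer localizes the problem. The
proof, in Appendix~\ref{app:general}, instead discards a different set of
forecasts at each context. We make no computational claim for this theorem.

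\section{Examples}\label{sec:examples}

Two examples show what the characterization gains and where it ends. Their
proofs are in Appendix~\ref{app:examples}.

In the first, $\A=\{0,1\}$ and the contexts are partially ordered, for instance
by several measures of severity. The class $\F$ consists of all models for which
$g(x,1,0)$ is nondecreasing in $x$. Let $w$ be the size of a largest antichain.

\begin{proposition}\label{prop:monotone}
For $\epsilon\le1/3$, this class has
$w/(9\epsilon^2)\le V(\epsilon)\le2w/\epsilon^2$. Consequently
\[
T^*(\epsilon,\delta)=\Theta\bigl(w\,\epsilon^{-2}\log(1/\delta)\bigr)
\qquad\text{for }\delta\le\min\{1/100,\epsilon^2,1/N\}.
\]
An $(\epsilon,\delta)$-correct algorithm that selects $T$ contexts before seeing
any feedback needs $T\ge(1-2\delta)|\X|$. If the order is total, then
$T^*(1/3,1/100)=\Omega(\log|\X|)$.
\end{proposition}

Choosing contexts adaptively can therefore save exponentially many duels, and
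the factor $\log N$ in Theorem~\ref{thm:main}(a) cannot be removed. This
particular class can also be handled by noisy binary search~\cite{karp} along
chains, but the earlier general bounds miss its rate. Its eluder dimension at
small scales is at least $|\X|$, because for each context two models differ only
there. It also contains $2^w$ models no two of which share a $\frac13$-optimal
policy. The estimation terms of~\cite{fgh,frss,chen} are thus $\Omega(w)$, and
multiplying by them gives $w^2/\epsilon^2$.

The second example shows that convexity is needed. It adapts a standard
separation for search problems in the decision tree model~\cite{lovasz}.

\begin{proposition}\label{prop:nonconvex}
For infinitely many $N$ there is a finite class of reward models, with one
context and $N$ actions, such that $T^*(1/8,1/100)=\Omega(N^{1/4})$, although
$V(h,\epsilon)=O(\log N)$ for every $\epsilon>0$ and every model $h$, whether or
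not $h$ is in the class.
\end{proposition}

\section{Conclusion and Future Work}

For any convex reward class, learning a policy that is good at every context
costs about as much as verifying one in the worst case, and a single algorithm
attains this cost. Several limitations remain. Our constants depend on the link,
and for the logistic link they are exponential in the range of the reward. The
bounds concern stochastic policies and the expected number of duels. The
computation is polynomial in $N$, so it requires an explicit pool of prompts and
responses, and the duels are chosen sequentially. Finally, we do not know whether
the polynomial dependence on $K$ in Theorem~\ref{thm:general} is necessary.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first construct the probe and analyze \textsc{Forecast}. Two geometric lemmas
then convert small gains into small suboptimality, and a change of measure
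prepares the lower bound. The proof of the theorem follows these five lemmas.

The probe is the randomized multilevel estimator of Blanchet and
Glynn~\cite{blanchet}. We include the short argument.

\begin{lemma}\label{lem:probe}
There is a procedure that plays a given duel $q$ four times in expectation and
returns $Y$ with $\E Y=f(q)$ and $\operatorname{Var}Y\le C_Y$, where $C_Y$ depends
only on $\sigma$.
\end{lemma}

\begin{proof}
Extend $\sigma^{-1}$ to a twice continuously differentiable function $\varphi$ on
$[0,1]$. Draw $\ell\ge1$ with probability $p_\ell=2\cdot3^{-\ell}$ and play the
duel $2^\ell$ times. The expected cost is $\sum_\ell2^\ell p_\ell=4$. Let $y_1$ be
the first outcome. Let $\bar y,\bar y',\bar y''$ be the means of all outcomes, of
the first half and of the second half. Return
\[
Y=\varphi(y_1)+\Delta_\ell/p_\ell,\qquad
\Delta_\ell=\varphi(\bar y)-\tfrac12\varphi(\bar y')-\tfrac12\varphi(\bar y'').
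\]
For fixed $\ell$, Taylor's theorem gives
$|\Delta_\ell|\le\|\varphi''\|_\infty(\bar y'-\bar y'')^2/8$. The difference
$\bar y'-\bar y''$ is a mean of $2^{\ell-1}$ independent centered variables
bounded by one, so its fourth moment is at most $12\cdot4^{-\ell}$. Hence
$\sum_\ell\E\Delta_\ell^2/p_\ell\le C\sum_\ell(3/4)^\ell$, which bounds the
variance. Finally, $\E Y=\E\varphi(y_1)+\sum_\ell\E\Delta_\ell$. This sum
telescopes, and by the law of large numbers it equals
$\varphi(\sigma(f(q)))=f(q)$.
\end{proof}

Since $Y$ takes countably many values, only countably many forecasts can arise.
The choices made in a plan therefore raise no measurability issue.

\begin{lemma}\label{lem:forecast}
Suppose $f\in\G$. For any plan, any $\tau$ and any $\delta'\in(0,1)$, with
probability at least $1-\delta'$ the output of \textsc{Forecast} satisfies
\[
\int G_j\,d\mu\le\frac2\eta\log\frac{3M}{\delta'}\qquad\text{for all }j\le M .
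\]
\end{lemma}

\begin{proof}
Fix a round $t$, and write $\E_t$ for expectation given the earlier rounds. The
distribution $\mu_t$ is determined by those rounds. Put
\[
u_j=2\int\langle d_j^h,f-h\rangle_{\lambda^h}\,d\mu_t(h),\qquad
\nu_j=\int\|d_j^h\|_{\lambda^h}^2\,d\mu_t(h),
\]
so that $\int G_j\,d\mu_t=u_j-\nu_j$.

\emph{The fixed point.} We have $\|S(h)\|_2\le\|S(h)\|_1\le2$ and
$\|h_1-f\|_2^2\le4|\Q|$. Let $\omega=1/(8\tau)$. Projection onto $\G$ does not
increase the distance to $f$, so
\[
\|h_{i+1}-f\|_2^2\le\|h_i-f\|_2^2-2\omega\langle S(h_i),f-h_i\rangle+4\omega^2 .
\]
Summing over $i\le m$ and dividing by $\omega m$ gives
\begin{equation}\label{eq:evi}
\sum_jw_ju_j=\frac2m\sum_{i=1}^m\langle S(h_i),f-h_i\rangle
\le\frac{4|\Q|}{\omega m}+4\omega=\frac1\tau .
\end{equation}

\emph{The update.} Unbiasedness gives $\E_tZ_j=u_j-\nu_j/2$. Since
$|2f(q)-2h(q)-\frac12d_j^h(q)|\le5$, we also have
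$\E_tZ_j^2\le(4C_Y+25)\nu_j=\nu_j/(2\eta)$. For every real $z$,
$e^{\psi(z)}\le1+z+z^2$. This is standard on $[-1,1]$, and the right side is at
least $3$ for $z>1$ and at least $1$ for $z<-1$. As $\psi$ is odd, we get
\begin{equation}\label{eq:mgf}
\E_te^{\psi(\eta Z_j)}\le1+\eta u_j,\qquad
\E_te^{-\psi(\eta Z_j)}\le1-\eta(u_j-\nu_j)\le e^{-\eta(u_j-\nu_j)} .
\end{equation}

\emph{Summing over rounds.} Now let $W_j$ denote the final weights. Iterate the
first inequality of \eqref{eq:mgf} together with \eqref{eq:evi}, and iterate the
second for each $j$. This yields
\[
\E\sum_jW_j\le M(1+\eta/\tau)^\tau\le2M,\qquad
\E\sum_j\frac{\exp\bigl(\eta\int G_j\,d\mu\bigr)}{W_j}\le M .
\]
By Markov's inequality, with probability at least $1-\delta'$ these two sums are
at most $4M/\delta'$ and $2M/\delta'$. Multiplying their $j$th terms gives
$\exp(\eta\int G_j\,d\mu)\le(3M/\delta')^2$.
\end{proof}

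The next lemma is the reason that one challenger can stand in for the whole
class.

\begin{lemma}\label{lem:challenger}
Let $\G$ be convex, let $L$ be a linear functional, and let $\gamma\ge0$. Suppose
that $g^\circ$ maximizes $\Psi(g)=L(g)-\gamma\|g-h\|_\lambda^2$ over $\G$. Then
every $g\in\G$ satisfies
\[
L(g)\le\Psi(g^\circ)+\gamma\bigl(\|g-h\|_\lambda^2-\|g-g^\circ\|_\lambda^2\bigr).
\]
\end{lemma}

\begin{proof}
Since $\Psi$ is quadratic,
$\Psi(g)=\Psi(g^\circ)+\langle\nabla\Psi(g^\circ),g-g^\circ\rangle-\gamma\|g-g^\circ\|_\lambda^2$.
The middle term is nonpositive, because $g^\circ$ is a maximizer over a convex
set.
\end{proof}

A reference policy extends a certificate to models far from the forecast.

\begin{lemma}\label{lem:local}
Suppose that $\F$ consists of reward models and that $\pi_0$ is $\alpha$-optimal
for both $g,h\in\F$. If $(\pi,n)$ is a $\beta$-certificate for $h$, then
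\[
\SubOpt_g(\pi)\le\beta+(\alpha+\beta)\|g-h\|_n^2 .
\]
In particular, if $v\ge\max\{1,V(\alpha/8)\}$, then the value of \eqref{eq:plan}
is at most $\alpha/8$ for every $h\in\G$.
\end{lemma}

\begin{proof}
Let $R=\|g-h\|_n$. For $R\le1$ the claim follows from the definition of a
certificate. For $R>1$, let $g'=h+(g-h)/R$. This model lies in $\F$ and has
$\|g'-h\|_n=1$, so $g'(x,\pi_0(x),\pi(x))\le\beta$ for all $x$. Also
$-h(x,\pi_0(x),\pi(x))=h(x,\pi(x),\pi_0(x))\le\alpha$. Since $g=Rg'-(R-1)h$ and
reward differences add,
\[
g(x,b,\pi(x))=g(x,b,\pi_0(x))+g(x,\pi_0(x),\pi(x))
\le\alpha+R\beta+(R-1)\alpha\le(\alpha+\beta)R^2 .
\]
For the last statement, take an $(\alpha/8)$-certificate with $|n|=3v/2$ and let
$\lambda=n/|n|$. Then
$(\alpha+\alpha/8)\|g-h\|_n^2\le2\alpha v\|g-h\|_\lambda^2$.
\end{proof}

Finally, we record the change of measure. Let $\kl(p,p')$ be the divergence
between Bernoulli laws. By Assumption~\ref{ass:link} and the bound
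$\kl(p,p')\le(p-p')^2/(p'(1-p'))$, there is a constant $C_\sigma$ with
$\kl(\sigma(u),\sigma(u'))\le C_\sigma(u-u')^2$ on $[-1,1]^2$.

\begin{lemma}\label{lem:change}
Fix an $(\epsilon,\delta)$-correct algorithm with $\delta\le e^{-2}$, a model
$h\in\F$ with $\E_hT<\infty$, and $\rho>0$. There is an $n$ with
$|n|=2C_\sigma\E_hT/(\rho\log(1/\delta))$ such that
\[
\Prob_h\bigl(\SubOpt_g(\hat\pi)>\epsilon\bigr)\le\rho\|g-h\|_n^2+\sqrt\delta
\qquad\text{for all }g\in\F .
\]
\end{lemma}

\begin{proof}
Let $\bar n_q$ be the expected number of plays of $q$ under $h$. Lemma~1
of~\cite{kcg} states that, for any event $E$ determined at the stopping time,
\[
\kl(\Prob_h(E),\Prob_g(E))\le\sum_q\bar n_q\kl\bigl(\sigma(h(q)),\sigma(g(q))\bigr).
\]
The right side is at most $C_\sigma\|g-h\|_{\bar n}^2$. Take
$E=\{\SubOpt_g(\hat\pi)>\epsilon\}$, so that $\Prob_g(E)\le\delta$, and put
$\Lambda=\frac12\log(1/\delta)\ge1$. The variational inequality
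$\kl(p,p')\ge\Lambda p-\log(1-p'+p'e^\Lambda)$ gives
\[
\Lambda\,\Prob_h(E)\le C_\sigma\|g-h\|_{\bar n}^2+\sqrt\delta .
\]
Set $n=C_\sigma\bar n/(\rho\Lambda)$.
\end{proof}

With these lemmas in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Cost.} By Lemma~\ref{lem:local}, a run at level $\alpha$ is abandoned only
if $v<V(\alpha/8)$. This holds whether or not $f\in\G$. Since $V$ is
nonincreasing, we have $v\le2\max\{1,V(\alpha/8)\}$ throughout that epoch. The
values of $v$ over its runs therefore sum to at most $4\max\{1,V(\alpha/8)\}$.

Each run makes at most $9vH$ probes, and $H\le C\log(NJ/\delta)$. Each probe
costs four duels in expectation, given the past. The levels are
$\alpha=2^i\cdot2^{-(J-1)}\ge2^i\epsilon$ for $0\le i<J$. Summing over them gives
the bound on $\E_fT$.

We also have $v\le2|\Q|4^{J+2}$ at all times. So at most $2J+5+\log_2|\Q|$ runs
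are abandoned, and there are at most $3J+5+\log_2|\Q|$ runs in all. Each solves
at most $m\tau=64|\Q|\tau^3$ programs \eqref{eq:plan} and as many projections.
This proves the computational claim.

\emph{Correctness.} Consider a run that starts with $f\in\G$, and condition on
the past. Apply Lemma~\ref{lem:forecast} to the run as it would proceed if it
were never abandoned. With probability at least $1-\delta'$, we have
$\int G_j\,d\mu\le H$ for all $j$. If the run is completed, the value of
\eqref{eq:plan} is at most $\alpha/4$ on the support of $\mu$. For $h$ in that
support and $j=(x,b)$, Lemma~\ref{lem:challenger} then gives
\[
f(x,b,\pi^h(x))\le\alpha/4+2\alpha v\,G_j(h).
\]
Integrating against $\mu/\tau$ shows that the new policy has suboptimality at
most
\[
\alpha/4+2\alpha vH/\tau\le\alpha/2 .
\]
Hence $f$ lies in the next set $\G$. In the first epoch $\G=\F$. By induction and
a union bound over the runs, the output is $2^{-J}$-optimal with probability at
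least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\E_hT<\infty$. Take $n$ from Lemma~\ref{lem:change} with
$\rho=1/10$, and let
\[
\mathcal B=\{g\in\F:\|g-h\|_n\le1\}.
\]
This set is compact and convex, and it contains $h$. For each $g\in\mathcal B$,
the output fails to be $\epsilon$-optimal for $g$ with $\Prob_h$-probability at
most $1/5$. Therefore
\begin{equation}\label{eq:pair}
\text{any two models in $\mathcal B$ have a common $\epsilon$-optimal policy.}
\end{equation}
If one policy is $\epsilon'$-optimal for all of $\mathcal B$, then
$V(h,\epsilon')\le|n|=20C_\sigma\E_hT/\log(1/\delta)$. It remains to find such a
policy for each of the two stated values of $\epsilon'$.

\emph{Accuracy $\epsilon\lceil\log_2K\rceil$.} Fix a context $x$ and an action
$a_0$. Put $r_g(a)=g(x,a,a_0)$, which is linear in $g$, and $r_g^*=\max_ar_g(a)$.
Evaluating the common policy of \eqref{eq:pair} gives, for $g,g'\in\mathcal B$ and
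$s\in[0,1]$,
\[
r^*_{sg+(1-s)g'}\ge sr_g^*+(1-s)r_{g'}^*-\epsilon .
\]
Split a longer convex combination into two halves and recurse, as in the theory
of approximately convex functions~\cite{hyers}. For any convex combination
$\bar g=\sum_{b\in\A}s_bg_b$ of $K$ models in $\mathcal B$, this gives
\begin{equation}\label{eq:jensen}
r^*_{\bar g}\ge\sum_bs_br^*_{g_b}-\epsilon\lceil\log_2K\rceil .
\end{equation}
Let $\mathcal Z\subset\mathbb R^\A$ be the convex hull of the $K$ compact convex
sets $\{g(x,b,\cdot):g\in\mathcal B\}$, for $b\in\A$. With $p$ ranging over
distributions on $\A$, the minimax theorem gives
\[
\min_p\max_{b\in\A}\max_{g\in\mathcal B}g(x,b,p)=\max_{z\in\mathcal Z}\min_az(a).
\]
Every $z\in\mathcal Z$ has the form $\sum_bs_bg_b(x,b,\cdot)$. For this $z$,
inequality \eqref{eq:jensen} gives
\[
\min_az(a)=\sum_bs_br_{g_b}(b)-r^*_{\bar g}\le\epsilon\lceil\log_2K\rceil .
\]
Choosing a minimizing $p$ at each context yields the policy.

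\emph{Accuracy $5\epsilon$, when $\delta\le\epsilon^2$.} We use the mean output
$\bar\pi=\E_h\hat\pi$. Fix $g\in\mathcal B$ and a context $x$. Let $p=\pi'(x)$,
where $\pi'$ is $\epsilon$-optimal for both $g$ and $h$, and let
$U=g(x,p,\hat\pi(x))\le1$.

For $u\in[2\epsilon,1]$, put $s=2\epsilon/u$ and $g_s=(1-s)h+sg\in\F$. We always
have $h(x,p,\hat\pi(x))\ge-\epsilon$. On the event $U>u$, it follows that
\[
\SubOpt_{g_s}(\hat\pi)\ge g_s(x,p,\hat\pi(x))>su-\epsilon=\epsilon .
\]
Since $\|g_s-h\|_n\le s$, Lemma~\ref{lem:change} gives
$\Prob_h(U>u)\le4\rho\epsilon^2/u^2+\epsilon$. Hence
\[
\E_hU\le2\epsilon+\int_{2\epsilon}^1\Bigl(\frac{4\rho\epsilon^2}{u^2}+\epsilon\Bigr)du
\le(3+2\rho)\epsilon\le4\epsilon .
\]
For every action $b$, we conclude that
$g(x,b,\bar\pi(x))=g(x,b,p)+\E_hU\le5\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Lemmas~\ref{lem:probe}, \ref{lem:forecast}, \ref{lem:challenger}
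and~\ref{lem:change} do not require reward models, so we may use them here.

\begin{proof}[Proof of the lower bound]
Fix a correct algorithm and $h\in\F$ with $\E_hT<\infty$. Apply
Lemma~\ref{lem:change} with $\rho=1/(4K)$, and define $\mathcal B$ as above. For
each $g\in\mathcal B$, the failure probability under $\Prob_h$ is at most
$1/(2K)$. So any $K$ models in $\mathcal B$ have a common $\epsilon$-optimal
policy.

Fix $x$. The sets $\{p:\max_bg(x,b,p)\le\epsilon\}$, for $g\in\mathcal B$, are
compact convex subsets of a simplex of dimension $K-1$, and any $K$ of them
intersect. By Helly's theorem they have a common point. These points define a
policy that is $\epsilon$-optimal for all of $\mathcal B$. Thus
$V(h,\epsilon)\le|n|=8KC_\sigma\E_hT/\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $v=1+V(\epsilon/2)$. For each $h\in\F$, choose an $(\epsilon/2)$-certificate
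$(\pi^h,n^h)$ with $|n^h|=v$, and put $\lambda^h=n^h/v$.

\emph{Multipliers.} Fix $(x,b)$. The maximum of $g(x,b,\pi^h(x))$ over $g\in\F$
subject to $v\|g-h\|_{\lambda^h}^2\le1$ is at most $\epsilon/2$. The constraint is
strict at $g=h$. By Lagrange duality there is $\zeta^h_{x,b}\ge0$ with
\[
\max_{g\in\F}\Bigl\{g(x,b,\pi^h(x))-\zeta^h_{x,b}\,v\|g-h\|^2_{\lambda^h}\Bigr\}
\le\epsilon/2-\zeta^h_{x,b}.
\]
Taking $g=h$ shows that $\zeta^h_{x,b}\le2$. Let $g^h_{x,b}$ attain this maximum,
and let $G_{x,b}(h)$ be its gain \eqref{eq:gain}. Lemma~\ref{lem:challenger} gives
\begin{equation}\label{eq:mult}
f(x,b,\pi^h(x))\le\epsilon/2+\zeta^h_{x,b}\bigl(v\,G_{x,b}(h)-1\bigr).
\end{equation}

\emph{The plan.} Let $\Theta=\{2,1,\frac12,\dots,2^{-J-1}\}$. For $x\in\X$ and
$\theta\in\Theta^\A$, put
\[
\mathcal H(x,\theta)=\{h\in\F:\zeta^h_{x,a}\le\theta_a\text{ for all }a\in\A\}.
\]
For each triple $(x,b,\theta)$, we use the challenger $h+s(g^h_{x,b}-h)\in\F$,
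where
\[
s=\mathbf 1\{h\in\mathcal H(x,\theta)\}\,\zeta^h_{x,b}/\theta_b\in[0,1].
\]
By \eqref{eq:gain} and $s^2\le s$, its gain is at least $sG_{x,b}(h)$. There are
$M=N(J+3)^K$ challengers. In this proof let $H=\frac2\eta\log(3M/\delta)$, and run
\textsc{Forecast} on $\F$ with
\[
\tau=\bigl\lceil(2K(J+2)+1)\,vH\bigr\rceil .
\]
By Lemma~\ref{lem:forecast}, with probability at least $1-\delta$ we have
$\int_{\mathcal H(x,\theta)}\zeta^h_{x,b}G_{x,b}\,d\mu\le\theta_bH$ for all
$(x,b,\theta)$. On this event, writing $\mathcal H=\mathcal H(x,\theta)$,
inequality \eqref{eq:mult} gives
\begin{equation}\label{eq:subset}
\int_{\mathcal H}f(x,b,\pi^h(x))\,d\mu\le\frac\epsilon2\,\mu(\mathcal H)
+\theta_bvH-\int_{\mathcal H}\zeta^h_{x,b}\,d\mu .
\end{equation}

\emph{The output.} Fix $x$ and start from $\theta\equiv2$, for which
$\mu(\mathcal H)=\tau$. While some $b$ satisfies both $\theta_b>2^{-J-1}$ and
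$\int_{\mathcal H}\zeta^h_{x,b}\,d\mu<\theta_bvH$, halve $\theta_b$ and update
$\mathcal H$. This rule does not involve $f$.

Each halving removes only forecasts whose multiplier $\zeta^h_{x,b}$ exceeds half
the old $\theta_b$, so it removes mass at most $2vH$. There are at most $K(J+2)$
halvings. At termination, therefore, $\mu(\mathcal H)\ge vH$. Output
\[
\hat\pi(x)=\frac1{\mu(\mathcal H)}\int_{\mathcal H}\pi^h(x)\,d\mu(h).
\]
For each $b$, one of two cases holds. Either the last two terms of
\eqref{eq:subset} have a nonpositive sum, or $\theta_b=2^{-J-1}\le\epsilon/2$ and
so $\theta_bvH\le\frac\epsilon2\mu(\mathcal H)$. In both cases
$f(x,b,\hat\pi(x))\le\epsilon$. The expected number of duels is $4\tau$, which
gives the stated bound.
\end{proof}

\section{Proofs of the Propositions}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Suppose $\max_qs_n(q)\le\epsilon/3$. Let $g,h\in\F$ satisfy $\|g-h\|_n\le1$, and
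let $u$ be the difference of their rewards, so that $\|u\|_\kappa\le2B$. Then
$\langle u,\Sigma_nu\rangle_\kappa\le5$. By the Cauchy--Schwarz inequality,
$|g(q)-h(q)|\le\sqrt5\,s_n(q)\le\epsilon$ for all $q$. An optimal policy for $h$,
together with $n$, is therefore an $\epsilon$-certificate.

Conversely, let $(\pi,n)$ be an $\epsilon$-certificate for $h=0$. Fix
$q=(x,a,a')$ with $s_n(q)>0$, and put $u=\Sigma_n^{-1}\phi_q/s_n(q)$. Then
$\langle u,\Sigma_nu\rangle_\kappa=1$. So the model $g$ of the reward $u$
satisfies $\pm g\in\F$, $\|g\|_n\le1$ and $g(q)=s_n(q)$. As $\pi$ is
$\epsilon$-optimal for both $g$ and $-g$,
\[
s_n(q)=g(x,a,\pi(x))-g(x,a',\pi(x))\le2\epsilon .
\]

The last claim is the usual information gain argument~\cite{srinivas}. Build $n$
by adding, $T$ times, a duel with the largest current value of $s_n$, and call
these values $s_1,\dots,s_T$. They are nonincreasing and at most one. The
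determinant lemma gives $\sum_t\log(1+s_t^2)\le2\Phi_T$. Since $z\le2\log(1+z)$ on
$[0,1]$, the final design satisfies $T\max_qs_n(q)^2\le\sum_ts_t^2\le4\Phi_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Write $g(x)$ for $g(x,1,0)$. With two actions, every model is a reward model.

Given $h$, let $\pi$ play action $1$ on $P=\{x:h(x)\ge0\}$ and action $0$
elsewhere. Put weight $\epsilon^{-2}$ on the duel $(x,1,0)$ at each minimal
element of $P$ and at each maximal element of its complement. These form two
antichains, so $|n|\le2w/\epsilon^2$. If $\|g-h\|_n\le1$, then monotonicity gives
$g\ge-\epsilon$ on $P$ and $g\le\epsilon$ off $P$. So $(\pi,n)$ is an
$\epsilon$-certificate, for every $\epsilon>0$.

Now let $W$ be any antichain. Set $g=1$ at the contexts strictly above some
element of $W$, and $g=-1$ at all other contexts outside $W$. Any choice of values
in $[-1,1]$ on $W$ gives a model in $\F$. Take $|W|=w$ and let $h$ be zero on $W$.
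For $x\in W$, the two models obtained by changing $h(x)$ to $\pm3\epsilon$ have no
common $\epsilon$-optimal policy. Every certificate for $h$ must therefore put
weight more than $1/(9\epsilon^2)$ on the duels at $x$. This proves the bounds on
$V$. The formula for $T^*$ follows from Theorem~\ref{thm:main}, since
$\lceil\log_2K\rceil=1$.

Taking $W=\{x\}$ gives two models that differ only at $x$, where they equal
$\pm1$. If $T$ contexts are selected in advance, possibly at random, some $x$ is
missed with probability at least $1-T/|\X|$. On that event the output has the
same law under both models, and it cannot be $\epsilon$-optimal for both. Hence
$2\delta\ge1-T/|\X|$.

For a total order, there are $|\X|$ threshold models with values $\pm1$, no two of
which share a $\frac13$-optimal policy. Suppose $\sup_f\E_fT\le t$. Under each of
these models, the algorithm stops within $2t$ duels and is correct with
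probability at least $0.49$. For each value of its internal randomness, at most
$2^{2t}$ transcripts stop this early, and each is correct for at most one of the
models. Summing over the models gives $0.49|\X|\le2^{2t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
Let $m=2^k$. Index the models by lists $z=(z_0,\dots,z_m)$ of $m+1$ strings of $k$
bits. There are three kinds of actions:
\begin{itemize}
\item a null action, with reward $0$;
\item one action for each bit of the list, with reward half that bit;
\item one action for each pair $i<i'$, with reward $\mathbf 1\{z_i=z_{i'}\}$.
\end{itemize}
Thus $N=\Theta(m^2)$. By the pigeonhole principle, the optimal reward is always
$1$.

Given any model $h$, consider its values on the duels between the bit actions and
the null action, and round each to a nearest point of $\{0,\frac12\}$. This
defines a list, which has two equal entries $i<i'$. Put weight $25$ on the $2k$
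duels for the bits of these entries. If a model $g$ in the class has
$\|g-h\|_n\le1$, it is within $1/5$ of $h$ on these duels. Its bits then agree with
the rounded ones, so the action $(i,i')$ is optimal for $g$. Hence
$V(h,\epsilon)\le50k$.

Now suppose that a $(1/8,1/100)$-correct algorithm has $\sup_f\E_fT\le t$, and
draw $z$ uniformly. Each duel can be simulated by reading at most four entries of
$z$. A $\frac18$-optimal policy puts mass at least $3/4$ on pairs of equal entries.
Run the algorithm for at most $2t$ duels. If it stops, draw an action from its
output and read the entries on which that action depends. This procedure reads at
most $8t+2$ entries, and it sees two equal ones with probability at least
$0.49\cdot\frac34>\frac13$. Each newly read entry is uniform and independent of
the past, so this probability is at most $(8t+2)^2/(2m)$. Therefore
$t=\Omega(\sqrt m)=\Omega(N^{1/4})$.
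\end{proof}

\end{document}
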